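\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Microcanonical Gradient Descent Models\\ of Bernoulli Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Microcanonical gradient descent synthesizes a stationary process from one realization, by moving a white noise until the two have the same energy vector. We determine which processes it can approximate. Among stationary processes of finite variance on $\Z^\ell$, the closure in Ornstein's distance of the infinite volume models with smooth finite range potentials is exactly the class of Bernoulli processes. A single sequence of models is consistent for all Bernoulli processes of finite variance and finite differential entropy rate. Singular ones, such as the critical Ising model, are approximated after adding a small noise to the realization.

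The construction adds one coordinate to the energy vector, which bounds the entropy deficit of the patches of the signal. It applies to any analytic finite range potential with bounded derivatives, including smoothed wavelet $\mathbf l^1$ and scattering energies. For large patches and domains, the loss has no spurious local minimum among signals of bounded deficit. In infinite volume, the descent matches the energy and keeps nearly as much entropy, relative to white noise, as the observed process. No noise is injected during the descent. The required patch and domain sizes are large and are not quantified.
\end{abstract}

\section{Introduction}

A texture or a physical field is often known through one realization $\bar x$, observed on a cube $\Lambda_d\subset\Z^\ell$ of $d$ points. A common way to generate new samples is to compute a vector $\Phi_d(\bar x)$ of spatial averages, and to minimize $|\Phi_d(x)-\Phi_d(\bar x)|^2$ by a gradient descent started from white noise. Bruna and Mallat \cite{BM} formalized the resulting measures as microcanonical gradient descent models. They showed numerically that wavelet and scattering energies reproduce non-Gaussian processes with long range correlations. They left open when the descent converges, and which energy vectors give accurate approximations of a process.

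Two difficulties arise. The loss is not convex, and convergence is proved in \cite{BM} under a strict saddle condition which is verified there only for quadratic energies. The descent may also lose entropy, so that it matches the energy with the wrong law. H\"aggbom, Karlsmark and And\'en \cite{HKA} improve the entropy bound of \cite{BM} by coupling several samples. Lempereur et al.\ \cite{MGD} add a Brownian noise. For a regularized dynamics in fixed dimension, they prove convergence to the maximum entropy law when the noise is large. These results do not say whether the synthesized process approaches the observed one.

We show that one additional statistic removes both difficulties. Section \ref{s2} defines it from the entropy of the patches of $x$. Section \ref{s3} proves that it eliminates spurious local minima of bounded entropy deficit, for analytic potentials with bounded derivatives and for large patches and domains. The statistic only sees patches of one signal, at a finite resolution. We prove that it nevertheless controls the entropy rate of the law produced by the descent. Neither result needs a mixing hypothesis or the absence of phase transitions.

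Section \ref{s4} gives the main result. A stationary process of finite variance is a limit of smooth gradient descent models in Ornstein's distance if and only if it is Bernoulli, which means that it is a shift-equivariant function of white noise. When the differential entropy rate is finite, this limit is attained by one sequence of models which does not depend on the process. Ornstein's distance requires that a whole synthesized field be close, in mean square per site, to a true sample. It is much stronger than the agreement of local statistics.

\paragraph{Notation} We write $\cP$ for the stationary laws on $\R^{\Z^\ell}$ of finite variance, and $\gamma$ for the standard Gaussian white noise. A functional on $\cP$ is applied either to a process or to its law. For jointly stationary processes, $\langle X,X'\rangle=\E X(0)X'(0)$ and $\|X\|^2=\langle X,X\rangle$. For signals, $\|x\|_d^2=d^{-1}\sum_{u\in\Lambda_d}x(u)^2$. The restriction of $X$ to a set $W$ is $X_W$, and $|\cdot|$ is the Euclidean norm or the cardinality.

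\section{Gradient Descent Models with a Patch Entropy}\label{s2}

Section \ref{s21} reviews gradient descent models, in a form which covers finite and infinite domains. Section \ref{s22} introduces the additional statistic.

\subsection{Microcanonical Gradient Descent}\label{s21}

A potential of range $\Delta\ge1$ is a map $Ux(u)=f\big((x(u+v))_{|v|_\infty\le\Delta}\big)\in\R^K$. Its energy is $\Phi(X)=\E\, UX(0)$. We say that $U$ is \emph{smooth} if $\nabla f$ is Lipschitz. It is \emph{regular} if $f$ is real analytic and its derivatives of orders $1$, $2$ and $3$ are bounded. Wavelet $\mathbf l^1$ and scattering potentials with compactly supported filters are regular once each modulus $|z|$ is replaced by $(|z|^2+a^2)^{1/2}$, with $a>0$. Quadratic potentials are smooth but not regular.

We identify a signal $x\in\R^{\Lambda_d}$ with the stationary process obtained by extending it periodically and shifting it uniformly at random. A functional $F$ on $\cP$ then defines a shift-invariant function $F_d(x)$. In particular $\Phi_d(x)=d^{-1}\sum_uUx(u)$.

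The gradient $\nabla F(X)$ is defined by $\frac{d}{dt}F(X+tX')|_{t=0}=\langle\nabla F(X),X'\rangle$. For signals it is $d$ times the Euclidean gradient, which only rescales the steps. For $r\in\R^K$,
\[
\nabla(r\cdot\Phi)(X)=b_r(X)\quad\text{with}\quad b_r(x)(u)=\sum_v\partial_{x(u)}\,r\cdot Ux(v).
\]
Given a loss $E$, the descents in finite and infinite volume are
\begin{equation}\label{gd}
x_{n+1}=x_n-\kappa\nabla E_d(x_n),\qquad X_{n+1}=X_n-\kappa\nabla E(X_n),
\end{equation}
where $X_0$ has law $\gamma$ and $x_0$ is its restriction to $\Lambda_d$. A \emph{gradient descent model} is the law of $X_n$ for $E=\frac12|\Phi-y|^2$, with any smooth potential, any target $y$ and any finite sequence of steps, constant or not.

\paragraph{Trapped descents} It was suggested in \cite[Section 3.3]{BM} that bad critical points might become irrelevant when $d$ is large. This fails for general regular potentials. Take $Ux(u)=f(x(u))$ with $f(t)=\cos t+\cos2t$, and $y=1.9$, which is the energy of a white noise of small variance. If $\kappa<1/20$, each step applies to all sites an increasing map which fixes the zeros of $f'$. It thus preserves the set $\{\cos t\le-1/4\}$, where $f\le0$. This set has Gaussian measure above $0.06$. With probability tending to $1$, we get $\Phi_d(x_n)\le1.88$ for all $n$.

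\subsection{Patch Entropy}\label{s22}

Let $H$ be the differential entropy and $\overline H$ its rate per site. The \emph{entropy deficit} of a process of law $\mu$ is
\begin{equation}\label{h}
h(X)=\lim_{d\to\infty}d^{-1}\KL(\mu_{\Lambda_d}\|\gamma_{\Lambda_d})=\tfrac12\|X\|^2+\tfrac12\log2\pi-\overline H(X).
\end{equation}
By superadditivity the limit is a supremum over cubes. Hence $h$ is weakly lower semicontinuous, and $H(X_W)\ge|W|\,\overline H(X)$ for every cube $W$.

We replace $h$ by a quantity which can be computed on one signal. Fix $0<\sigma<1$. Let $W$ be a cube of side $\lceil\sigma^{-2}\rceil$ and $N=|W|$. Let $p$ be the density of $X_W+\sigma Z_W$, where $Z$ is an independent standard white noise. For a signal, $p$ is the Gaussian kernel density estimate of its patches. The \emph{patch deficit} is
\begin{equation}\label{S}
S(X)=\tfrac12\|X\|^2+\tfrac12\log2\pi+\frac1N\int\phi(p),\qquad\phi(t)=(t+\eta)\log(t+\eta)-\eta\log\eta .
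\end{equation}
The small constant $\eta=\eta(\sigma,\ell)>0$ is fixed in Appendix \ref{aA}. It makes $\nabla S$ Lipschitz. The functional $S$ does not depend on $U$.

Given an observation $\bar X$, which is a signal or a process, and a tolerance $0<\epsilon\le1$, we set
\begin{equation}\label{E}
y=\Phi(\bar X),\quad s=S(\bar X)+\epsilon,\quad\Psi=(S-s)_+^2,\quad E=\tfrac12|\Phi-y|^2+\tfrac12\Psi^2 .
\end{equation}
Since $\Psi(\bar X)=0$, this is the usual microcanonical loss of the energy vector $(\Phi,\Psi)$. The observation enters only through the $K+1$ numbers $(y,s)$.

Gradient flows of mollified entropies are known as blob methods, and are used to simulate diffusions with deterministic particles \cite{LM,CCP,CJT}. Here the particles are the patches of one signal. They overlap and cannot be moved separately.

The following proposition, proved in Appendix \ref{aB}, relates the two descents in \eqref{gd}. It also shows that $\Psi$ can be replaced by the average of a finite range potential.

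\begin{proposition}\label{limit}
Let $U$ be smooth and $\bar X$ be ergodic with law in $\cP$. Fix $\epsilon$, $\sigma$, $\kappa$ and $n$.

(i) Compute $x_n$ from the observation $\bar x=\bar X_{\Lambda_d}$, and $X_n$ from the law of $\bar X$, with the loss \eqref{E} or with its first term alone. Then $\|x_n-(X_n)_{\Lambda_d}\|_d\to0$ in probability as $d\to\infty$.

(ii) For the loss \eqref{E}, $X_n$ is a limit for $\|\cdot\|$ of gradient descent models. Their potentials are smooth, of dimension $K+1$, and their targets are the energies of $\bar X$.
\end{proposition}

\section{Convergence and Entropy of the Gradient Descent}\label{s3}

In this section the loss is \eqref{E}. We first study its critical points on a finite domain, and then the law of the descent in infinite volume.

\subsection{Absence of Spurious Local Minima}

\begin{theorem}\label{landscape}
Let $U$ be regular, $R\ge1$ and $0<\epsilon\le1$. For every small enough $\sigma$ there are $d_0$ and $\kappa_0>0$ such that the following holds for all $d\ge d_0$ and every observation with $S_d(\bar x)\le R$.

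(i) If $x$ is a critical point of $E_d$ with $S_d(x)\le R$, then either $E_d(x)=0$ or the Hessian of $E_d$ at $x$ has a negative eigenvalue.

(ii) If $0<\kappa\le\kappa_0$, then for almost every $x_0$ with $S_d(x_0)\le R$ the descent converges to a signal $x_\infty$ such that
\[
\Phi_d(x_\infty)=\Phi_d(\bar x)\quad\text{and}\quad S_d(x_\infty)\le S_d(\bar x)+\epsilon .
\]
\end{theorem}

The proof is in Appendix \ref{aD}. The bound $S_d\le R$ holds with probability tending to $1$ for a white noise, and for a realization of any ergodic process with $h\le R-1$. Part (i) provides a strict saddle property, as assumed in \cite[Theorem 3.7]{BM}, on the region visited by the descent. Adding a constraint thus removes traps such as the one of Section \ref{s21}. Before a signal can collapse into the wells of the potential, the constraint on $S$ becomes active and acts as a temperature.

\subsection{Entropy Rate}

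A bound on $S$ does not by itself bound $h$. A descent could keep its patches diverse, while creating dependencies at larger distances or at amplitudes below $\sigma$. The next theorem, proved in Appendix \ref{aE}, shows that this does not happen.

\begin{theorem}\label{entropy}
Let $U$ be regular, $R\ge1$ and $0<\epsilon\le1$. There is a constant $C$ such that, for every small enough $\sigma$ and then every small enough $\kappa>0$, the following holds for all $\mu\in\cP$ with $h(\mu)\le R$. The descent whose observation has law $\mu$ satisfies, for all $n\ge1$,
\[
|\Phi(X_n)-\Phi(\mu)|\le C(\kappa n)^{-2/3},\qquad h(X_n)\le h(\mu)+2\epsilon+C(\kappa n)^{-1/3}.
\]
Moreover $X_n$ converges for $\|\cdot\|$ to a process $X_\infty$ with $\Phi(X_\infty)=\Phi(\mu)$ and $h(X_\infty)\le h(\mu)+2\epsilon$.
\end{theorem}

For ergodic $\mu$, Proposition \ref{limit} then shows that a given accuracy on the energy is reached in a number of steps which does not grow with $d$.

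The proof follows the hidden deficit $h-S$. It is of order $\sigma$ initially, and grows at most exponentially with the accumulated residuals, at a rate independent of $\sigma$. Averaging the forces of overlapping patches may slow down the decay of the loss. We show that the term responsible for this slowdown also decreases $h-S$, so that its total effect is small.

Using the true entropy to control a mollified Fisher information is a standard idea for blob methods \cite{LM,CJT}. For lattice diffusions, the decay of the free energy goes back to Holley and Stroock \cite{HS}. Herry and Lebl\'e \cite{HL} identify these diffusions as gradient flows, and prove exponential convergence at high temperature under a curvature condition.

\section{Approximations of Bernoulli Processes}\label{s4}

We now compare the law of the synthesized process with the observed law, and then review examples.

\subsection{Consistency from a Single Realization}

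The quadratic Ornstein distance \cite{GNS} on $\cP$ is
\[
\bar d(\mu,\nu)=\inf\{\|X-X'\| : (X,X')\text{ is stationary},\ X\sim\mu,\ X'\sim\nu\}.
\]
A process is \emph{Bernoulli} if it has the law of a measurable shift-equivariant function of a white noise. No regularity or decay is required of this function. The results below are proved in Appendix \ref{aF}.

\begin{theorem}\label{consistent}
There is a sequence of regular potentials $U_k$ and of parameters $(\epsilon_k,\sigma_k,\kappa_k,n_k)$, depending only on $\ell$, with the following property. Let $\mu\in\cP$ be ergodic with $h(\mu)<\infty$. Let $\nu_k$ be the law of $X_{n_k}$ for the loss \eqref{E} and an observation of law $\mu$. Then:

(i) $\nu_k\to\mu$ weakly and $h(\nu_k)\to h(\mu)$;

(ii) $\bar d(\nu_k,\mu)\to0$ if and only if $\mu$ is Bernoulli.
\end{theorem}

By Proposition \ref{limit}, $\nu_k$ describes the signal synthesized from one large realization. The process $X_{n_k}$ is a function of the initial noise alone. For Bernoulli $\mu$, letting $d\to\infty$ and then $k\to\infty$, the synthesized signal can thus be coupled with a sample of $\mu$ \emph{independent of the observation}, with a mean square error per site tending to $0$ in probability.

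No other choice of smooth potentials reaches a larger class.

\begin{theorem}\label{closure}
A law $\mu\in\cP$ is a $\bar d$-limit of gradient descent models if and only if it is Bernoulli.
\end{theorem}

The closest earlier result is that of Ornstein and Weiss \cite{OW90}. They estimate any finite-valued Bernoulli sequence in $\bar d$ by concatenating blocks drawn from the observation. Levina and Bickel \cite{LB} prove consistency of local distributions for texture resampling, under Markov and mixing hypotheses. Both methods copy pieces of the observation. We use Ornstein's principle that local statistics and entropy determine a Bernoulli process, and Theorem \ref{entropy} shows that a gradient descent can deliver both.

The dimension of $U_k$ grows with $k$. It can remain fixed when the observed process is the unique maximum entropy law of a known energy. This is a Boltzmann equivalence principle for the gradient descent.

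\begin{corollary}\label{gibbs}
Let $U$ be regular. Suppose that $h(\mu)<\infty$ and that $\mu$ is the only minimizer of $h$ on $\{\nu\in\cP:\Phi(\nu)=\Phi(\mu)\}$. As $\epsilon\to0$, the law of the process $X_\infty$ of Theorem \ref{entropy} converges weakly to $\mu$. It converges in $\bar d$ if and only if $\mu$ is Bernoulli.
\end{corollary}

\subsection{Gaussian, Ising and Point Processes}

If $\mu\in\cP$ is Bernoulli with $h(\mu)=\infty$, we add to the observation a white noise of variance $\varsigma^2$. The resulting process is Bernoulli, has finite deficit, and is within $\varsigma$ of $\mu$ in $\bar d$. Theorem \ref{consistent} then approximates $\mu$ with an asymptotic error at most $\varsigma$.

This covers the three families studied numerically in \cite{BM}. A Gaussian process with a spectral density is a filtered white noise, and is Bernoulli however slowly its correlations decay. The plus state of the ferromagnetic Ising model is Bernoulli at every temperature, including the critical one \cite{Adams,HJL}. A Cox process on the grid with a Bernoulli intensity is a function of this intensity and of independent variables. It is thus Bernoulli, and so are its shot noises of finite variance.

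A nonconstant periodic pattern, shifted at random and added to a white noise, is ergodic but not mixing, and hence not Bernoulli. Its local statistics and its entropy can be matched, but it stays at a positive $\bar d$ distance from all gradient descent models.

\section{Conclusion}

Smooth microcanonical gradient descent models approximate exactly the Bernoulli processes of finite variance. For regular potentials, one patch statistic is enough to obtain convergence and to preserve entropy.

The results are asymptotic. The statistic $S$ involves a density estimate and an integral in dimension $N$, so our proofs do not give practical sizes. The entropy and $\bar d$ statements let $d\to\infty$ before $n\to\infty$. Section \ref{s3} does not cover quadratic potentials or unsmoothed moduli. We also do not determine which processes are approximated by scattering energies without the additional statistic.

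\appendix

\section{Properties of the Patch Deficit}\label{aA}

In the appendices, positive constants $c,C$ depend only on $\ell$, $U$, $\epsilon$ and the bounds $R$ or $M$ in force. Constants $C_*$ may also depend on $\sigma$. None depends on $d$, $n$ or $\kappa$, except in Appendix \ref{aB}, where $n$ and $\kappa$ are fixed.

Let $Y=X+\sigma Z$ and let $g$ be the density of $\sigma Z_W$, so that $p(z)=\E g(z-X_W)$. Let $S^0$ be \eqref{S} with $\phi(t)=t\log t$. Then
\begin{equation}\label{S0}
N^{-1}\KL(p\|\gamma_W)=S^0+\sigma^2/2 .
\end{equation}
Define
\[
\psi^0=\frac{\nabla p}{p}(Y_W),\qquad\psi=\frac{\nabla p}{p+\eta}(Y_W),\qquad I=\frac1N\int\frac{|\nabla p|^2}{p+\eta}=\frac1N\E\,\psi\cdot\psi^0 .
\]
Differentiating $g$ gives
\begin{equation}\label{tweedie}
\sigma\psi^0=-\E[Z_W\mid Y_W],\qquad\text{so}\quad\E(\psi_i^0)^2\le\sigma^{-2},\quad\E(\psi_i^0)^4\le3\sigma^{-4}.
\end{equation}

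\paragraph{Choice of $\eta$} We fix $\eta$ so that, whenever $\|X\|\le1/\sigma$,
\begin{equation}\label{floor}
0\le S-S^0\le\sigma,\qquad N^{-1}\E|\psi-\psi^0|^2\le\sigma^2 .
\end{equation}
To see that this is possible, let $\alpha=1/(N+3)$. H\"older's inequality with the weight $1+|z|^2$ bounds $\int p^{1-\alpha}$ in terms of $\sigma$ and $\ell$. Moreover
\[
0\le\phi(t)-t\log t=t\log(1+\eta/t)+\eta\log(1+t/\eta)\le2\alpha^{-1}\eta^\alpha t^{1-\alpha},
\]
which gives the first bound for small $\eta$. For the second, write $\psi^0-\psi=\psi^0\eta/(p+\eta)$. Then use Cauchy--Schwarz, \eqref{tweedie} and $(\eta/(p+\eta))^4\le(\eta/p)^\alpha$.

By \eqref{tweedie}, \eqref{floor} and Cauchy--Schwarz,
\begin{equation}\label{fisher}
N^{-1}\E|\psi|^2\le I\le N^{-1}\E|\psi^0|^2\le\min(\sigma^{-2},I+1).
\end{equation}

\paragraph{Comparison with $h$} Every process in $\cP$ satisfies $S^0\le S$ and
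\begin{equation}\label{compare}
\tfrac14\|X\|^2-1\le S^0\le h-\tfrac12\sigma^2I .
\end{equation}
The lower bound follows from $H(Y_W)\le\frac N2\log(2\pi e(\|X\|^2+1))$ and $\log(t+1)\le t/2+1$. For the upper bound, de Bruijn's identity states that the derivative of $H(X_W+\sqrt tZ_W)$ is half the Fisher information, which is nonincreasing in $t$. Hence $H(Y_W)\ge H(X_W)+\frac12\sigma^2\E|\psi^0|^2\ge N\overline H+\frac12\sigma^2NI$.

When $S\le M$ or $h\le M$, the lower bound gives $\|X\|\le C$. We always take $\sigma$ small enough for \eqref{floor} to apply.

\paragraph{Gradient} Let $F=g\star\log(1+p/\eta)$, and define the finite range equivariant field
\[
q(x)(u)=\frac1N\sum_{i\in W}(\partial_iF)(x_{W+u-i}).
\]
For such a field $w$ we write $\dv w=\E[(\partial_{x(0)}w)(X)(0)]$. Parameters of $w$ which depend on the law of $X$, such as $p$, are frozen in this derivative. Inside norms and inner products, $w$ stands for $w(X)$.

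\begin{lemma}\label{grad}
We have $\nabla S(X)=X+q(X)$, and $\nabla S$ is $C_*$-Lipschitz. The field $q$ and its first derivatives are bounded by $C_*$. Moreover $\dv q=-I$, and $J:=I-\|q\|^2\ge0$.
\end{lemma}

\begin{proof}
Along $X+tX'$, the density $p$ is continuously differentiable in $L^1$ and has constant integral. The function $\phi'(p)$ is bounded, and equals $\log(1+p/\eta)$ up to a constant. The derivative of $N^{-1}\int\phi(p)$ is therefore
\begin{equation}\label{qdual}
\frac1N\sum_{i\in W}\E[\partial_iF(X_W)X'(i)]=\frac1N\sum_{i\in W}\E[\psi_iX'(i)]=\langle q,X'\rangle ,
\end{equation}
where $Z$ is independent of $(X,X')$ and the last form uses stationarity. Taking $X'=q(X)$ gives $\|q\|^2\le N^{-1}\E|\psi|^2\le I$.

Since $0\le p\le\max g$, the first two derivatives of $F$ are bounded by $C_*$. If $p',F'$ are associated with another process $X'$, then
\begin{equation}\label{Flip}
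\sup|\nabla F-\nabla F'|\le C_*\|p-p'\|_{L^1}\le C_*\|X-X'\| .
\end{equation}
This proves the Lipschitz bound. Finally, an integration by parts gives
\[
\dv q=\frac1N\sum_i\E\,\partial_i^2F(X_W)=\frac1N\sum_i\int\log(1+p/\eta)\,\partial_i^2p=-I .\qedhere
\]
\end{proof}

For the loss \eqref{E} we set
\begin{equation}\label{v}
r=\Phi(X)-y,\quad\tau=2(S(X)-s)_+^3,\quad\rho=|r|+\tau,\quad a(x)=b_r(x)+\tau x,\quad v=a+\tau q .
\end{equation}
Then $\nabla E(X)=v(X)$. For smooth $U$, Lemma \ref{grad} shows that $\nabla E$ is Lipschitz in $(X,y,s)$ on bounded sets. This applies to signals, uniformly in $d$.

The next estimate has an error which is linear in $\sigma^2I$. By \eqref{compare}, it will be controlled by $h-S$.

\begin{lemma}\label{ibp}
Let $U$ be regular, $S(X)\le M$ and $\sigma$ small. Then $|\langle a,q\rangle|\le C\rho$ and
\begin{equation}\label{main}
\big|\dv v+\langle q,v\rangle+\tau J\big|\le C\rho\,(\sigma+\sigma^2I).
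\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{grad}, the left side of \eqref{main} equals $|\dv a+\langle a,q\rangle|$. Write $a_i(x)=a(x)(i)$. This function depends on the sites within distance $2\Delta$ of $i$. Its first two derivatives are bounded by $C\rho$, and $\|a\|\le C\rho$. By \eqref{qdual} and \eqref{floor},
\[
\langle a,q\rangle=\frac1N\sum_{i\in W}\E[a_i(X)\psi_i^0]+O(\rho\sigma).
\]
Call $i$ \emph{interior} if all sites within distance $2\Delta$ of $i$ are in $W$. The other sites form a fraction $O(\sigma^2)$ of $W$. By \eqref{tweedie}, they contribute $O(\rho\sigma)$.

For interior $i$, expand at $Y$:
\[
a_i(X)=a_i(Y)-\sigma\sum_j\partial_ja_i(Y)Z(j)+e_i,\qquad(\E e_i^2)^{1/2}\le C\rho\sigma^2 .
\]
Multiply by $\psi_i^0$ and take expectations. The first term gives $\int a_i\partial_ip=-\E\,\partial_ia_i(Y)=-\dv a+O(\rho\sigma)$. The last gives $O(\rho\sigma)$. By \eqref{tweedie}, the middle term gives $\sigma^2\sum_j\E[\partial_ja_i(Y)\psi_j^0\psi_i^0]$. Its average over $i$ is at most $C\rho\sigma^2N^{-1}\E|\psi^0|^2\le C\rho\sigma^2(I+1)$ in absolute value.

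This proves \eqref{main}. The bound on $\langle a,q\rangle$ follows from $|\dv a|\le C\rho$ and $\sigma^2I\le1$.
\end{proof}

\section{Proof of Proposition \ref{limit}}\label{aB}

\paragraph{Proof of part (i)} Let $X$ be ergodic with law in $\cP$, and let $T$ be $S$ or a coordinate of $\Phi$. We claim that, in probability,
\begin{equation}\label{erg}
T_d(X_{\Lambda_d})\to T(X),\qquad\|\nabla T_d(X_{\Lambda_d})-(\nabla T(X))_{\Lambda_d}\|_d\to0 .
\end{equation}
Periodization only affects $o(d)$ sites, whose contributions have bounded expectations. For $\Phi$, the claim thus follows from the ergodic theorem.

For $S$, let $p_d$ be the patch density of the signal $X_{\Lambda_d}$. The ergodic theorem gives $\E|p_d(z)-p(z)|\to0$ for each $z$. By dominated convergence, $\E\|p_d-p\|_{L^1}=2\int\E(p-p_d)_+\to0$. The claim follows from the first inequality in \eqref{Flip}, and because $\phi$ is Lipschitz on $[0,\max g]$.

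Applied to $\bar X$, \eqref{erg} shows that the targets $(y,s)$ converge. Each $X_j$ is a finite range equivariant function of $X_0$, so it is ergodic and \eqref{erg} applies to it. Since $\nabla E_d$ is Lipschitz on bounded sets, uniformly in $d$, part (i) follows by induction on the number of steps.

\paragraph{Proof of part (ii)} Replace $\Psi$ by $\chi(S-s)$, where $\chi'$ is Lipschitz, $\chi$ is constant near $+\infty$, and $\chi(t)=t_+^2$ for $t\le1+\max_{j\le n}|S(X_j)-s|$. This does not change $X_0,\dots,X_n$. By \eqref{compare}, $\Psi$ is now constant outside a bounded set. Hence $\Psi$ and $\nabla\Psi$ are bounded and globally Lipschitz.

For a cube $\Lambda_m$, consider the smooth scalar potential $u\mapsto\Psi_m(x_{\Lambda_m+u})$. Its energy is $\Psi^m(X)=\E\Psi_m(X_{\Lambda_m})$, and
\[
\nabla\Psi^m(X)(0)=\frac1m\sum_{i\in\Lambda_m}\nabla\Psi_m(X_{\Lambda_m-i})(i).
\]
Let $X$ be ergodic and $X'$ be jointly stationary with it. Jensen's inequality and stationarity give
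\[
\|\nabla\Psi^m(X')-\nabla\Psi(X)\|^2\le\E\|\nabla\Psi_m(X'_{\Lambda_m})-(\nabla\Psi(X))_{\Lambda_m}\|_m^2\le C_*\|X'-X\|^2+o(1)
\]
as $m\to\infty$, where $o(1)$ does not depend on $X'$. Here we used \eqref{erg}, and the uniform integrability of ergodic averages. In the same way, $|\Psi^m(X')-\Psi(X)|\le C_*\|X'-X\|+o(1)$. In particular $\Psi^m(\bar X)\to\Psi(\bar X)=0$.

Run the descent for the energy $(\Phi,\Psi^m)$ and the target $(y,\Psi^m(\bar X))$ from the same $X_0$. By induction on $j\le n$, its $j$-th iterate converges to $X_j$ as $m\to\infty$. \qed

\section{A Dissipation Inequality}\label{aC}

Write $\mathcal I(p\|\pi)=\int p\,|\nabla\log(p/\pi)|^2$. We first prove a logarithmic Sobolev inequality with a small defect per site, which holds at any temperature. It uses the classical device of conditioning on corridors.

\begin{lemma}\label{lsi}
Let $U$ be regular and $\beta_0,\delta>0$. For $|\beta|\le\beta_0$, let $V(z)=\sum_u\beta\cdot Uz(u)$, summed over the $u$ with $u+[-\Delta,\Delta]^\ell\subset W$. Let $\pi\propto e^{-V}\gamma_W$. There is $C_1=C_1(U,\ell,\beta_0,\delta)$ such that, for all large cubes $W$ and all smooth positive densities $p$ of finite variance,
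\[
\KL(p\|\pi)\le C_1\,\mathcal I(p\|\pi)+\delta N .
\]
\end{lemma}

\begin{proof}
We have $|\partial_iV|\le m$ for some $m=m(U,\ell,\beta_0)$. Fix an integer $P>2\Delta$. Let $\Gamma$ be the set of sites of $W$ having a coordinate in $\{1,\dots,2\Delta\}$ modulo $P$. If the side of $W$ exceeds $P$, then $|\Gamma|\le4\ell\Delta N/P$.

Given $z_\Gamma$, the measure $\pi$ is a product over boxes of at most $P^\ell$ sites. Each factor is a standard Gaussian perturbed by an $mP^{\ell/2}$-Lipschitz potential. Convolution with a wide Gaussian splits this potential into a bounded function and a function whose Hessian has norm at most $1/2$. The Bakry--\'Emery criterion, the bounded perturbation principle and tensorization \cite[Chapter 5]{BGL} give a logarithmic Sobolev inequality for $\pi(\cdot\mid z_\Gamma)$. Its constant $C_2$ depends only on $m,P,\ell$. By the chain rule,
\[
\KL(p\|\pi)\le\KL(p_\Gamma\|\pi_\Gamma)+C_2\,\mathcal I(p\|\pi).
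\]

Write $\pi_\Gamma=e^{-w}\gamma_\Gamma$. Then $|\partial_iw|\le m$ and $\E_\gamma e^{-w}=1$. Gaussian concentration gives $\E_\gamma e^w=\E_\gamma e^w\,\E_\gamma e^{-w}\le e^{m^2|\Gamma|}$. By the variational formula for relative entropy,
\[
\KL(p_\Gamma\|\pi_\Gamma)=\KL(p_\Gamma\|\gamma_\Gamma)+\E_pw\le2\KL(p_\Gamma\|\gamma_\Gamma)+m^2|\Gamma| .
\]
The Gaussian logarithmic Sobolev inequality and Jensen's inequality give
\[
2\KL(p_\Gamma\|\gamma_\Gamma)\le\sum_{i\in\Gamma}\E_p\big(\partial_i\log(p/\gamma_W)\big)^2\le2\,\mathcal I(p\|\pi)+2m^2|\Gamma| .
\]
It remains to choose $P$ so that $12\ell\Delta m^2/P\le\delta$.
\end{proof}

\begin{lemma}\label{key}
Let $U$ be regular. Suppose that $S(X)\le M$ and that the observation satisfies $S(\bar X)\le M$. For small $\sigma$, with the notation \eqref{v},
\[
\|v\|^2+\tau^2J\ge c\,\rho^2 .
\]
\end{lemma}

\begin{proof}
The left side equals $\mathcal D=\|a\|^2+2\tau\langle a,q\rangle+\tau^2I$.

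\emph{Step 1: $\|b_r\|\ge c|r|$.} Let $\mathcal N=\{\theta:b_\theta\equiv0\}$. If $\theta\in\mathcal N$, then $\theta\cdot\Phi$ has zero gradient and is constant on $\cP$. Hence $r\perp\mathcal N$.

For a unit vector $\theta\perp\mathcal N$, the map $x\mapsto b_\theta(x)(0)$ is a nonzero analytic function of $x_D$, where $D=[-2\Delta,2\Delta]^\ell$. Its zero set is negligible. Since $|b_\theta-b_{\theta'}|\le C|\theta-\theta'|$, compactness shows that the sets $\mathcal A=\{|b_\theta(\cdot)(0)|\le t\}$ have a Gaussian measure tending to $0$ with $t$, uniformly in $\theta$.

The cube $W$ contains at least $cN$ disjoint translates of $D$. By \eqref{S0} and superadditivity, the relative entropy of $Y_D$ with respect to $\gamma_D$ is at most $C$. Therefore
\[
\mathrm{Prob}(Y_D\in\mathcal A)\le\frac{C+\log2}{\log(1/\gamma_D(\mathcal A))}\le\frac12
\]
for some $t>0$ independent of $\sigma$ and $\theta$. Thus $\|b_\theta(X)\|\ge\|b_\theta(Y)\|-C\sigma\ge t/2$ for small $\sigma$.

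\emph{Step 2: the case $|r|\ge\beta_0\tau$.} Step 1 and Lemma \ref{ibp} give $\mathcal D\ge(c|r|-C\tau)_+^2-C\tau\rho$. We fix $\beta_0$ large enough, independently of $\sigma$, for this to be at least $c\rho^2$ with a smaller $c$.

\emph{Step 3: the case $|r|<\beta_0\tau$.} Now $\tau>0$, so $S(X)>S(\bar X)+\epsilon$. Take $\beta=r/\tau$ in Lemma \ref{lsi}, and let $\bar p$ be the patch density of $\bar X$. Adding $\sigma Z$ changes $\Phi$ by $O(\sigma)$, and $\beta\cdot(\Phi(X)-\Phi(\bar X))=|r|^2/\tau\ge0$. Hence $\E_pV-\E_{\bar p}V\ge-C\sigma N$. With \eqref{S0} and \eqref{floor},
\begin{equation}\label{lower}
\frac{\KL(p\|\pi)}N\ge\frac{\KL(p\|\pi)-\KL(\bar p\|\pi)}N\ge S^0(X)-S^0(\bar X)-C\sigma\ge\epsilon-C\sigma .
\end{equation}
Next, define $e_i$ by
\[
\tau\,\partial_i\log(p/\pi)(Y_W)=\tau\psi_i^0+\tau\partial_iV(Y_W)+\tau Y(i)=\tau\psi_i+a_i(X)+e_i .
\]
At interior sites $\tau\partial_iV(Y_W)=b_r(Y)(i)$. At the other sites, which form a fraction $O(\sigma^2)$, both quantities are $O(\rho)$. Together with \eqref{floor}, this gives $N^{-1}\sum_i\E e_i^2\le C\sigma^2\rho^2$. By \eqref{qdual} and \eqref{fisher}, $N^{-1}\sum_i\E(\tau\psi_i+a_i(X))^2\le\mathcal D$. Since $\rho\le(1+\beta_0)\tau$, we obtain
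\[
N^{-1}\mathcal I(p\|\pi)\le2\mathcal D/\tau^2+C\sigma^2 .
\]
Lemma \ref{lsi} with $\delta=\epsilon/2$ and \eqref{lower} give $\epsilon/2-C\sigma\le2C_1\mathcal D/\tau^2$. For small $\sigma$ this proves $\mathcal D\ge c\rho^2$.
\end{proof}

\paragraph{A priori bounds} Suppose that the observation and the initial point satisfy $S\le R+1$. By \eqref{compare}, the initial loss is at most a constant $\bar E=\bar E(U,\ell,R)$. On $\{E<\bar E+1\}$ we have
\begin{equation}\label{apriori}
S\le M:=R+2+(2\bar E+2)^{1/4},\qquad\|X\|\le C,\qquad\rho\le C,\qquad\|v\|\le C_*\rho .
\end{equation}
The gradient of $E$ is $C_*$-Lipschitz within distance $1$ of this set. For $\kappa$ small depending on $\sigma$, it follows that
\begin{equation}\label{descent}
E(X-\kappa v)\le E(X)-\tfrac\kappa2\|v\|^2 .
\end{equation}
All iterates thus satisfy \eqref{apriori}, in finite or infinite volume. We use this value of $M$ in the next two appendices.

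\section{Proof of Theorem \ref{landscape}}\label{aD}

\paragraph{Proof of part (i)} We prove it on the larger set $\{S_d\le M\}$. Suppose that $v(x)=0$ and that the Hessian at $x$ is positive semidefinite. The Jacobian of $\nabla E_d$ is a positive multiple of this Hessian. It can be written $A+\tau B+B'$, with the following terms.

The matrix $A$ is the Jacobian of $v$ with $r,\tau,p$ frozen. It is symmetric, of norm at most $C_*\rho$. Once the side of $\Lambda_d$ exceeds the range of $v$, its trace is $d\dv v$.

The matrix $B$ comes from the variation of $p$:
\[
B_{uu'}=\frac dN\int\frac{\partial_{x(u)}p\;\partial_{x(u')}p}{p+\eta}.
\]
It is positive semidefinite. Each $\partial_{x(u)}p$ is $d^{-1}$ times a sum of $N$ translated derivatives of $g$, so $\operatorname{tr}B\le C_*$.

The matrix $B'$ comes from the variations of $r$ and $\tau$. It vanishes on the subspace orthogonal to the $K+1$ gradients of $\Phi_d$ and $S_d$.

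Taking the trace on this subspace gives $0\le d\dv v+(K+1)C_*\rho+C_*\tau$. For $d\ge d_0(\sigma)$ we get $\dv v\ge-\sigma\rho$. In particular $\tau I=\dv a-\dv v\le C\rho$. Since $\langle q,v\rangle=0$, Lemma \ref{ibp} gives
\[
\tau^2J\le\tau\sigma\rho+C\rho\,(\sigma\tau+\sigma^2\tau I)\le C\sigma\rho^2 .
\]
Lemma \ref{key} gives $\tau^2J\ge c\rho^2$. For small $\sigma$ this forces $\rho=0$, and hence $E_d(x)=0$.

\paragraph{Proof of part (ii)} The function $S_d$ is real analytic. Indeed, under a small complex perturbation of $x$, the density $p$ moves uniformly by less than $\eta/2$ and keeps a Gaussian decay, while $\phi$ is holomorphic on $\{\operatorname{Re}t>-\eta\}$ and vanishes at $0$. Hence $E_d$ is $C^2$ and subanalytic, and satisfies the {\L}ojasiewicz gradient inequality \cite{BDL}. For such a function, a bounded gradient sequence satisfying \eqref{descent} converges to a critical point \cite{ABS}.

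For small $\kappa$, the gradient step maps the open set $\{E_d<\bar E+1\}$ into itself, with an invertible differential. For a $C^1$ map with this property, the points which converge to a fixed point having an eigenvalue of modulus above $1$ form a negligible set \cite{Lee}. For almost every $x_0$, the Hessian at the limit thus has no negative eigenvalue. Part (i) gives $E_d(x_\infty)=0$. \qed

\section{Proof of Theorem \ref{entropy}}\label{aE}

By \eqref{floor} and \eqref{compare}, $S(\mu)\le h(\mu)+\sigma$ and $S(\gamma)\le\sigma$. The bounds \eqref{apriori} and \eqref{descent} therefore apply. An index $n$ denotes a quantity evaluated at $X_n$.

\paragraph{Entropy of one step} Let $X$ be an iterate with $h(X)<\infty$, and $X^+=X-\kappa v(X)$. Let $\Lambda=\Lambda_d$, and let $\partial$ be the shell around $\Lambda$ whose width is the range of $v$. For fixed $x_\partial$, the map $x_\Lambda\mapsto x^+_\Lambda$ has Jacobian $\mathrm{Id}-\kappa A$, with $A$ symmetric of norm at most $C_*\rho$. If $\kappa C_*\rho\le1/2$ it is a diffeomorphism. Since $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$,
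\[
H(X_\Lambda^+)\ge H(X_\Lambda^+\mid X_\partial)\ge H(X_\Lambda\mid X_\partial)-d\,(\kappa\dv v+C_*\kappa^2\rho^2).
\]
Moreover $H(X_\Lambda\mid X_\partial)=H(X_{\Lambda\cup\partial})-H(X_\partial)\ge|\Lambda\cup\partial|\,\overline H(X)-C|\partial|$. Dividing by $d\to\infty$ and using \eqref{h} gives
\[
h(X^+)\le h(X)-\kappa\langle X,v\rangle+\kappa\dv v+C_*\kappa^2\rho^2 .
\]
In particular all iterates have a finite deficit. By Lemma \ref{grad},
\[
S(X^+)\ge S(X)-\kappa\langle X+q,v\rangle-C_*\kappa^2\rho^2 .
\]

\paragraph{Hidden deficit} Let $G=h-S+2\sigma$. By \eqref{floor} and \eqref{compare}, $G\ge\sigma+\frac12\sigma^2I$. Since $h(\gamma)=0$ and $S\ge-\sigma^2/2$, we have $G_0\le3\sigma$. Take $\kappa$ so small that $C_*\kappa\rho\le\sigma$ under \eqref{apriori}. Subtracting the last two displays and applying Lemma \ref{ibp} gives
\[
G_{n+1}+\kappa\tau_nJ_n\le(1+C\kappa\rho_n)\,G_n .
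\]
With $\lambda_n=\kappa\sum_{j<n}\rho_j$, it follows by induction that
\begin{equation}\label{gronwall}
G_n+\kappa\sum_{j<n}\tau_jJ_j\le3\sigma e^{C\lambda_n}.
\end{equation}

\paragraph{Accumulated residuals} Since $E=\frac12|r|^2+\frac12(S-s)_+^4$ is bounded, we have $\rho\ge cE^{3/4}$ and $\tau\le CE^{3/4}$. If $E_j>0$, the concavity of $t^{1/4}$, \eqref{descent} and Lemma \ref{key} give
\[
E_j^{1/4}-E_{j+1}^{1/4}\ge\frac{\kappa\|v_j\|^2}{8E_j^{3/4}}\ge\kappa\,\frac{c\rho_j^2-\tau_j^2J_j}{8E_j^{3/4}}\ge c\kappa\rho_j-C\kappa\tau_jJ_j .
\]
If $E_j=0$, both ends vanish. Summing and using \eqref{gronwall} gives
\[
\lambda_n\le C_3\big(1+\sigma e^{C_3\lambda_n}\big),
\]
where $C_3$ does not depend on $\sigma$ or $\kappa$.

Choose $\sigma$ so that $\sigma e^{C_3(2C_3+1)}\le1$, and $\kappa$ so that $\kappa\rho\le1$ under \eqref{apriori}. If $\lambda_n\le2C_3$, then $\lambda_{n+1}\le2C_3+1$, and the last inequality improves this to $\lambda_{n+1}\le2C_3$. Since $\lambda_0=0$, we have $\lambda_n\le2C_3$ for all $n$.

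\paragraph{Conclusion} The loss is nonincreasing, so $c\kappa nE_n^{3/4}\le\lambda_n\le2C_3$. Thus $E_n\le C(\kappa n)^{-4/3}$, which gives the bound on the energy. By \eqref{gronwall}, $G_n\le C\sigma$. Hence
\[
h(X_n)\le S(X_n)+C\sigma\le s+(2E_n)^{1/4}+C\sigma\le h(\mu)+\epsilon+C\sigma+C(\kappa n)^{-1/3},
\]
and we take $C\sigma\le\epsilon$. Finally $\sum_n\|X_{n+1}-X_n\|\le2C_*C_3$, so $X_n$ converges. The properties of $X_\infty$ follow from the continuity of $\Phi$ and the lower semicontinuity of $h$. \qed

\section{Proofs of Theorems \ref{consistent} and \ref{closure} and of Corollary \ref{gibbs}}\label{aF}

We use three results of Ornstein's theory, which hold for $\Z^\ell$ by \cite{OW87}. On a finite alphabet, let $\bar d_H$ be the infimum of $\mathrm{Prob}(X(0)\ne X'(0))$ over stationary couplings.
\begin{itemize}
\item[(O1)] If ergodic laws on a finite alphabet converge weakly and in entropy rate to a Bernoulli law, then they converge in $\bar d_H$.
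\item[(O2)] A $\bar d_H$-limit of Bernoulli laws on a finite alphabet is Bernoulli.
\item[(O3)] A process whose $\sigma$-field is generated by an increasing sequence of Bernoulli factors is Bernoulli.
\end{itemize}
The next lemma transfers them to real values. A \emph{quantizer} $Q$ labels the cells of a finite partition of $\R$ into intervals of positive length. It is applied at each site.

\begin{lemma}\label{ornstein}
Let $\mu\in\cP$, and let $\nu_k\in\cP$ be Bernoulli.

(i) If $\bar d(\nu_k,\mu)\to0$, then $\mu$ is Bernoulli.

(ii) If $\mu$ is Bernoulli, $\nu_k\to\mu$ weakly and $\limsup h(\nu_k)\le h(\mu)<\infty$, then $\bar d(\nu_k,\mu)\to0$.
\end{lemma}

\begin{proof}
(i) If no endpoint of $Q$ is an atom of the one-site marginal of $\mu$, then $\bar d_H(Q\nu_k,Q\mu)\to0$. By (O2), $Q\mu$ is Bernoulli. Apply (O3) to a refining sequence of such quantizers with dense endpoints.

(ii) Fix $Q$. The marginals of $\mu$ have densities, so $Q\nu_k\to Q\mu$ weakly. Write $h=h'+h''$, where $h'(\nu)$ and $h''(\nu)$ are the rates per site of
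\[
\KL(Q\nu_\Lambda\|Q\gamma_\Lambda)\quad\text{and}\quad\KL(\nu_\Lambda\|\gamma_\Lambda)-\KL(Q\nu_\Lambda\|Q\gamma_\Lambda).
\]
Both expressions are nonnegative and superadditive in $\Lambda$. For the second, this holds because quantization decreases the mutual information between two disjoint sets of sites. Both rates are thus suprema over cubes, and are lower semicontinuous along $\nu_k$.

The hypothesis on their sum forces $h'(\nu_k)\to h'(\mu)$. Since $h'$ is minus the entropy rate of $Q\nu$ plus a one-site expectation, the entropy rates converge. By (O1), $\bar d_H(Q\nu_k,Q\mu)\to0$.

A stationary coupling of the quantized laws lifts to a stationary coupling $(X^k,X)$ of $\nu_k$ and $\mu$: draw the two processes independently given their quantized versions. Since $Q$ is arbitrary, a diagonal argument gives couplings for which $X^k(0)-X(0)\to0$ in probability.

Finally, $h=\tilde h+\frac14\|X\|^2-\frac12\log2$, where $\tilde h$ is the relative entropy rate with respect to a white noise of variance $2$. Both $\tilde h$ and $\|X\|^2$ are lower semicontinuous, so the same argument gives $\|X^k\|\to\|X\|$. The variables $X^k(0)^2$ are therefore uniformly integrable, and $\|X^k-X\|\to0$.
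\end{proof}

\paragraph{Proof of Theorem \ref{consistent}} Let $(\xi_j)$ enumerate the finitely supported filters with rational coefficients. The potential
\[
U_kx=\{\cos(x\star\xi_j),\ \sin(x\star\xi_j)\}_{j\le k}
\]
is regular. Apply Theorem \ref{entropy} to $U_k$, with $R=k$ and $\epsilon_k=1/k$. It provides $\sigma_k,\kappa_k,n_k$, independent of $\mu$, such that for $k\ge h(\mu)$ the energies of $\nu_k$ and $\mu$ differ by at most $1/k$, and $h(\nu_k)\le h(\mu)+3/k$.

By \eqref{compare} the second moments are bounded, so $(\nu_k)$ is tight. Every limit point has the same characteristic functions as $\mu$ at rational arguments, and thus equals $\mu$. Lower semicontinuity gives $h(\nu_k)\to h(\mu)$, which proves (i). Each $\nu_k$ is the law of a finite range equivariant function of $X_0$, so it is Bernoulli. Part (ii) follows from Lemma \ref{ornstein}. \qed

\paragraph{Proof of Theorem \ref{closure}} In infinite volume the residuals $\Phi(X_j)-y$ are deterministic. A gradient descent model is thus the law of a finite range equivariant function of $X_0$. By Lemma \ref{ornstein}(i), a $\bar d$-limit of such models is Bernoulli.

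Conversely, let $X\sim\mu$ be Bernoulli and $\varsigma>0$. The process $X+\varsigma Z$ is Bernoulli and is within $\varsigma$ of $X$. Its entropy rate is at least $\frac12\log(2\pi e\varsigma^2)$, so its deficit is finite. By Theorem \ref{consistent} its law is the $\bar d$-limit of the corresponding $\nu_k$. By Proposition \ref{limit}(ii), each $\nu_k$ is a $\bar d$-limit of gradient descent models. Let $\varsigma\to0$. \qed

\paragraph{Proof of Corollary \ref{gibbs}} The laws of $X_\infty$ have bounded second moments, so they are tight. Since $U$ is Lipschitz, $\Phi$ is weakly continuous on sets of bounded second moment. Any limit point $\nu$ as $\epsilon\to0$ thus satisfies $\Phi(\nu)=\Phi(\mu)$ and $h(\nu)\le h(\mu)$, so $\nu=\mu$. Each $X_\infty$ is a mean square limit of equivariant functions of $X_0$, and is therefore Bernoulli. Lemma \ref{ornstein} gives the last statement. \qed

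\end{document}
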